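# Exact Smoothness Conditions for the Consistency of Hermite Series Estimates on the Whole Line

Claude

*Autonomous unpublished manuscript*

The Hermite series estimate $\sum_{k=0}^N\hat a_kh_k(x)$ of the $p$th derivative of a density is studied for a nonrandom sequence $N=N(n)$. The density has Hölder smoothness $r>p$ and its tails are unrestricted. The expected uniform error over the whole line tends to zero for all such densities if and only if $N\to\infty$, $N^{p+1/2}\log n/n\to0$, and $r\ge1/5$ for $p=0$ or $r>p+1/3$ for $p\ge1$. The convergence is then also almost complete. The corresponding result is proved in $d$ dimensions, where $1/5$ becomes $d/5$. For $p=0$ and $d=1$, necessary and sufficient conditions are given for every $L_q$ norm, $q\geq1$. For the $L_1$ norm they are $r\ge1$, $N\to\infty$ and $N=O(n)$.

*AMS subject classification:* Primary 62G07; Secondary 42C10.

*Key words and phrases:* Hermite series, density estimate, uniform consistency, Hölder class, turning point.

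## I. Introduction

A kernel estimate treats all parts of the line alike. A Hermite series estimate does not, since $h_N$ stops oscillating at the turning points $\pm(2N+1)^{1/2}$. Greblicki and Pawlak [8] proved that their estimate of a density and its derivatives converges uniformly on finite intervals, under assumptions which restrict both smoothness and tails. We ask how much smoothness alone makes the estimate consistent on the whole line.

The answer is not the one familiar from trigonometric series, where any Hölder exponent suffices. A small ripple in the tail of a density can be focused by the partial sum into a high peak at a turning point. The ripple is limited both by the smoothness of the density and by its total mass. For the uniform error of the density estimate, these two limits balance at the Hölder exponent $1/5$. For the $L_1$ error the critical condition is that of Lipschitz.

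Let $X_1,\dots,X_n$ be independent with density $f$, and let
$$h_k(x)=(-1)^k(2^kk!\pi^{1/2})^{-1/2}e^{x^2/2}(d/dx)^ke^{-x^2}.$$
The estimate of $f^{(p)}$ introduced in [8] is
$$\hat f_p(x)=\sum_{k=0}^N\hat a_kh_k(x),\qquad \hat a_k=(-1)^pn^{-1}\sum_{i=1}^nh_k^{(p)}(X_i),$$
where $N=N(n)$ is nonrandom. Put
$$K(x,y)=\sum_{k=0}^Nh_k(x)h_k(y),\qquad S_Ng(x)=\int K(x,y)g(y)\,dy.$$

For $r>0$, let $s$ be the largest integer smaller than $r$. By $\Lambda_r$ we denote the usual normed space of functions whose derivatives of orders $0,\dots,s$ are bounded and whose $s$th derivative is Hölder with exponent $r-s$. Thus $\Lambda_1$ consists of the bounded Lipschitz functions. Let $F_r$ be the set of all densities in $\Lambda_r$.

If $f\in F_r$ and $r>p$, then $E\hat f_p=S_Nf^{(p)}$. We write $\Delta=\hat f_p-E\hat f_p$. By Jensen's inequality, $E\|\hat f_p-f^{(p)}\|_q\to0$ if and only if both $E\|\Delta\|_q$ and the bias $\|S_Nf^{(p)}-f^{(p)}\|_q$ tend to zero.

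For $p=0$ the estimate goes back to Schwartz [12], and conditions on the number of terms to Bleuez and Bosq [2]. The rates of Walter [17], those in [8], and the minimax theory of Comte, Duval and Sacko [5] rest on assumptions like $(x-d/dx)^sf\in L_2$, which force the coefficients to decay. Solodky and Volynets [13] study uniform recovery on the line from noisy coefficients, under conditions which make the series converge absolutely. That the estimate is not $L_1$ consistent for all densities is shown by Devroye and Györfi [7, Chap. 12].

As to the bias, Askey and Wainger [1] proved that $S_Ng\to g$ in $L_q$ for every $g\in L_q$ if and only if $4/3<q<4$. Outside this range, convergence has been restored by weights (Muckenhoupt [9]), by Riesz means (Thangavelu [15]) and by truncation to $|x|=o(N^{1/34})$ (Musil and Spektor [10]). We leave both the sums and the norm unchanged. We know of no earlier determination of the smoothness which a density then needs.

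## II. The Partial Sums

Below, $N$ is large and $c,C,\alpha$ are positive constants which may change from line to line. They may depend on fixed exponents and on a fixed density, but not on $n$ or $N$. We write $a\asymp b$ if $cb\le a\le Cb$.

Let $h=h_N$, $\lambda=(2N+1)^{1/2}$, $A=[-2\lambda,2\lambda]$ and $Q(x)=\lambda^2-x^2$, so that $h''=-Qh$. Define
$$\ell(x)=\min\{\lambda,\max(\lambda^{-1/3},||x|-\lambda|)\},\qquad \omega(x)=(\lambda\ell(x))^{1/2}.$$
The function $\ell$ is Lipschitz with constant 1. Moreover, $\lambda^{1/3}\le\omega\le\lambda$ and $1/\omega\le\ell\le\omega$. The set $\{x\in A:\omega(x)\le2\eta\}$ has measure at most $C\eta^2/\lambda$.

It is known [1, 9] that $|h|\le C(|Q|+\lambda^{2/3})^{-1/4}$ for $x^2\le2\lambda^2$, and $|h|\le Ce^{-cx^2}$ for $x^2\ge2\lambda^2$. The differential equation and Taylor's formula on intervals of length $1/(2\omega(x))$ then give
$$|h^{(j)}|\le C\omega^{j-1/2},\qquad j=0,1,2.\tag{1}$$
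The exponential bound extends to $h'$ and $h''$ in the same way. For any interval $I$,
$$\Big|\int_Ih\Big|\le C\eta^{-3/2}\qquad\text{if }\omega\ge\eta\text{ on }I.\tag{2}$$
To see this, cut $I$ at $0$, $\pm\lambda\pm\lambda^{-1/3}$ and $\pm2\lambda$. The pieces outside $A$ and those around $\pm\lambda$ are covered by the pointwise bounds. On the others, $|Q|\asymp\omega^2$ is monotone and $\int h=-[h'/Q]+\int h'\,d(1/Q)$.

We shall also need
$$G:=Q^{1/2}h^2+Q^{-1/2}h'^2\asymp1\qquad\text{where }Q\ge\lambda^{2/3}.\tag{3}$$
This follows by Sonin's device. The function $w=-xQ^{-3/2}$ is monotone there, $|w|\le1$, $|hh'|\le G/2$ and $(G+whh')'=w'hh'$. Hence $\log(G+whh')$ stays within 1 of $\log G(0)$, and $G(0)\asymp1$ by Stirling's formula.

Like Pollard [11] and Askey and Wainger [1], we start from a rearranged Christoffel–Darboux formula:
$$2K(x,y)=\frac{h(x)h'(y)-h'(x)h(y)}{x-y}+h(x)h(y).\tag{4}$$
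If $|x-y|\le\ell(x)/2$, then (1) and the mean value theorem give $|K(x,y)|\le C\omega(x)$. In particular $K(x,x)\le C\lambda$, a known bound (see [6]). By the Schwarz inequality,
$$|K(x,y)|\le C\lambda,\qquad\text{and}\qquad |K(x,y)|\le Ce^{-cx^2}\ \text{ if }x^2\ge2\lambda^2.\tag{5}$$

Let $|y|\le\lambda/2$, $|t|\le1$ and $\kappa=Q(y)^{1/2}$. At $y+t$ we have $h''+\kappa^2h=O(\lambda^{1/2}|t|)$. By variation of constants,
$$h(y+t)=h(y)\cos\kappa t+\kappa^{-1}h'(y)\sin\kappa t+O(\lambda^{-1/2}t^2),$$
and the differentiated formula holds with error $O(\lambda^{1/2}t^2)$. Therefore
$$K(y+t,y)=G(y)\frac{\sin\kappa t}{2t}+O(1).\tag{6}$$

Next put $H(a,\eta,\delta)=(a\eta)^{-1/2}(1+(a+\eta)/\delta)$ and
$$B(x,y)=\frac{\lambda\,(\omega(x)\omega(y))^{-1/2}}{\omega(x)+\omega(y)}.$$
Clearly,
$$B(x,y)\le\lambda\,\omega(x)^{-\sigma}\omega(y)^{\sigma-2},\qquad 1/2\le\sigma\le3/2.\tag{7}$$
If $|x-y|>\ell(x)/2$, then also $|x-y|\ge\ell(y)/3$, so that $|x-y|\ge c(\omega(x)+\omega(y))^2/\lambda$. Thus, by (1) and (4),
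$$|K(x,y)|\le CH(\omega(x),\omega(y),|x-y|)\le C\,\frac{1\{|x-y|\le\ell(x)/2\}}{|x-y|}+CB(x,y).\tag{8}$$

For $\xi\ge1$ define
$$M_\xi(x,y)=\xi\sup_I\Big|\int_IK(x,t)\,dt\Big|,$$
where $I$ runs over the subintervals of $[y-1/\xi,\,y+1/\xi]$.

**Lemma 1.** *For all $x$ and all intervals $I$, $|\int_IK(x,t)\,dt|\le C$. Moreover,*
$$M_\xi(x,y)\le C\big[V(x,y)+\xi\gamma(x)1\{\ell(y)<2/\xi\}+\rho(y)B(x,y)\big],\tag{9}$$
*where $\rho(y)=\min(1,\xi/\omega(y))$, $\gamma(x)=1\{\ell(x)<6\}+\lambda^{1/2}\omega(x)^{-3/2}\le2$, and*
$$V(x,y)=\xi\,1\{|x-y|<2/\xi\}+\frac{\rho(y)}{|x-y|}\,1\{2/\xi\le|x-y|\le\ell(x)/2\}.$$

*Proof.* Let $a=\omega(x)$. Suppose that $I$ is at distance at least $\delta$ from $x$ and that $\omega\ge\eta$ on $I$. By (1), (2), (4) and the second mean value theorem,
$$\Big|\int_IK(x,t)\,dt\Big|\le C\eta^{-1}H(a,\eta,\delta).\tag{10}$$
Cut an arbitrary interval at the points where $|t-x|$ equals $1/(2a)$ or $\ell(x)/2$. On the innermost piece $|K|\le Ca$, so it contributes $O(1)$. So do the middle pieces, by (10) with $\eta=a/2$. The outer pieces contribute $O(\lambda^{1/2}a^{-3/2})=O(1)$, by (10) with $\eta=\lambda^{1/3}$. This proves the first assertion.

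It follows that $M_\xi\le C\xi$. This gives (9) if $|x-y|<2/\xi$, and also if $\ell(y)<2/\xi$ and $\ell(x)<6$. If $\ell(y)<2/\xi$ and $\ell(x)\ge6$, then $\ell\le3$ on $[y-1/\xi,y+1/\xi]$. This interval is therefore at distance at least $\ell(x)/2$ from $x$, and the bound for the outer pieces applies.

In the remaining case, $\omega(t)\asymp\omega(y)$ and $|x-t|\asymp|x-y|$ for $|t-y|\le1/\xi$. The better of (8) and (10) gives $M_\xi(x,y)\le C\rho(y)H(\omega(x),\omega(y),|x-y|)$, and (9) follows from (8). ∎

Let $r>p$. Call $g$ *admissible* if its $\Lambda_r$ norm is at most 1 and $m:=\|g\|_1\le1$. Constants will not depend on such $g$. Fix a smooth $\phi$ supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,\lceil r\rceil$. Write $\phi_\xi(t)=\xi\phi(\xi t)$.

Whenever the index $j$ labels the following decomposition, $\xi$ stands for $2^j$. Put $g_0=\phi_2*g$ and $g_j=(\phi_{2\xi}-\phi_{\xi/2})*g$ for $j\ge1$. The series $\sum_j\phi_\xi*g_j$ telescopes to $g$, and
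$$\|g_j\|_\infty\le C\min(\xi^{-r},m\xi),\qquad\|g_j\|_1\le Cm.\tag{11}$$
Differentiating the series, we obtain $\|g^{(p)}\|_\infty\le C\sum_j\xi^p\|g_j\|_\infty\le Cm^\alpha$. An integration by parts in $\int K(x,t)\phi_\xi^{(p)}(t-y)\,dt$ gives
$$|S_Ng^{(p)}(x)|\le C\sum_j\xi^p\int M_\xi(x,y)\,|g_j(y)|\,dy.\tag{12}$$

**Lemma 2.** *Let $r>p$ and $1\le q\le\infty$, with $p=0$ if $q<\infty$.*

(a) *If $\|S_Ng^{(p)}\|_q\le Cm^\alpha$ for all admissible $g$, then the $L_q$ bias tends to zero as $N\to\infty$, for every $f\in F_r$.*

(b) *Let $\psi_N\ge0$ be smooth, supported in $[\lambda/2,\lambda]$ and bounded in $\Lambda_r$, with $\|\psi_N\|_1\to0$. Suppose that $\liminf\|S_N\psi_N^{(p)}\|_q$ is positive (infinite). Then, for every sequence $N(n)\to\infty$, there is $f\in F_r$ whose $L_q$ bias has a positive (infinite) upper limit.*

*Proof.* We use two facts. First, $\|g^{(p)}\|_q\le Cm^\alpha$ for admissible $g$. Second, the Hermite series of a smooth function with compact support converges in every $L_q$, since its coefficients decrease faster than any power.

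For (a), cut off and mollify $f$. This yields smooth functions with compact support which are bounded in $\Lambda_r$ and tend to $f$ in $L_1$. Apply the hypothesis and the first fact to a fixed multiple of their differences from $f$, and the second fact to the functions themselves.

For (b) we use a gliding hump. Choose inductively values $N_k$ of the sequence, so that the supports of the $\psi_{N_k}$ are at least 1 apart and their masses are summable. Then $F=\sum_k\psi_{N_k}$ belongs to $\Lambda_r\cap L_1$. By the second fact, we may require that $S_{N_k}$ reproduce $\sum_{i<k}\psi_{N_i}^{(p)}$ within $1/k$. Since $\|S_Ng^{(p)}\|_q\le C_N\|g\|_1$, we may also require that $\|S_{N_k}\sum_{i>k}\psi_{N_i}^{(p)}\|_q\le1/k$. By the first fact, $\|\sum_{i\ge k}\psi_{N_i}^{(p)}\|_q\to0$. Hence
$$\|S_{N_k}F^{(p)}-F^{(p)}\|_q=\|S_{N_k}\psi_{N_k}^{(p)}\|_q+o(1),$$
and we take $f=F/\int F$. ∎

## III. Uniform Convergence

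Recall that $Y_n\to0$ almost completely if $\sum_nP\{|Y_n|>t\}<\infty$ for all $t>0$.

**Theorem 1.** *Let $r>p\ge0$. Then*
$$E\sup_{x\in R}|\hat f_p(x)-f^{(p)}(x)|\to0\qquad\text{for every }f\in F_r$$
*if and only if*
$$N\to\infty,\qquad N^{p+1/2}\log n/n\to0,\tag{13}$$
*and*
$$r\ge1/5\ \text{ if }p=0,\qquad r>p+1/3\ \text{ if }p\ge1.\tag{14}$$
*Under these conditions the uniform error also tends to zero almost completely. If (13) holds and (14) fails, there is $f\in F_r$ for which the upper limit of the uniform error is almost surely positive. Unless $r=p+1/3$, it can be made infinite.*

*Proof. Step 1: the random part.* The summands of $\hat f_p(x)$ are $Y(x,X_i)/n$, where $Y=(-1)^p\partial_y^pK$. From $h_k'=(k/2)^{1/2}h_{k-1}-((k+1)/2)^{1/2}h_{k+1}$, the Schwarz inequality and (5),
$$|Y|\le C\lambda^{p+1},\qquad|\partial_xY|\le C\lambda^{p+2},\qquad\int Y^2dy\le C\lambda^{2p+1}.$$
Also $|Y|\le C/\lambda$ for $x\notin A$. As $f$ is bounded, Bernstein's inequality on a grid of mesh $\lambda^{-p-3}$ in $A$ gives
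$$P\{\|\Delta\|_\infty>t+C/\lambda\}\le C\lambda^{p+4}\exp\{-cn\min(t,t^2)/\lambda^{2p+1}\}.$$
So (13) implies that $\|\Delta\|_\infty\to0$ almost completely and in the mean.

*Step 2: (13) is necessary.* Let $f$ be a smooth density with compact support, equal to a positive constant on $[-1,2]$. Since $f^{(p)}$ is not analytic, it equals none of its partial sums. Hence consistency requires $N\to\infty$.

The second condition in (13) is equivalent to $\lambda^{2p+1}\log\lambda/n\to0$. Suppose that $n\le a\lambda^{2p+1}\log\lambda$ along a subsequence, for some constant $a$. For fixed $N$, $E\|\Delta\|_\infty$ does not increase with $n$, by Jensen's inequality. It therefore suffices to bound it away from zero when $n=\lceil a\lambda^{2p+1}\log\lambda\rceil$.

We use the mixture argument familiar from minimax lower bounds [16]. Choose a smooth $\psi$ supported in $[-1,1]$ with $\int\psi=0$ and $\int\psi^{(p)}(s)s^{-1}\sin s\,ds\ne0$. Let $z$ run over a grid of mesh $2/\lambda$ in $[0,1]$. For a small fixed $\varepsilon>0$, define the densities
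$$f_z(x)=f(x)+\varepsilon\lambda^{-p}\psi(\lambda(x-z)).$$
The perturbations do not overlap. Hence the $\chi^2$ divergence of the average of the laws $f_z^{\otimes n}$ from $f^{\otimes n}$ is at most $C\lambda^{-1}\exp(Cn\varepsilon^2\lambda^{-2p-1})$. This tends to zero if $\varepsilon$ is small enough.

Under $f_z$, the statistic $\hat f_p(z)-S_Nf^{(p)}(z)$ has a mean of modulus at least $c\varepsilon$, by (3) and (6). Its variance is $O(1/\log\lambda)$. Thus the event $\|\hat f_p-S_Nf^{(p)}\|_\infty>c\varepsilon/2$ has probability tending to 1 under the mixture, and so also under $f$.

*Step 3: under (14) the bias tends to zero.* Let $g$ be admissible and fix $x$. By (5), (9) and (7) with $\sigma=1/2$, we have $M_\xi(x,y)\le C(U(y)+W(y))$, where
$$U(y)=\frac{\xi}{1+\xi|x-y|}+\xi\,1\{\ell(y)<2/\xi\}+e^{-cy^2},\qquad W(y)=\lambda^{5/6}\rho(y)\,\omega(y)^{-3/2}\,1_A(y).$$
Let $0<\theta<1/4$ and $\mu=\min(\xi,\lambda)$. Then $\|U\|_{1/(1-\theta)}\le C\xi^\theta$. Splitting $A$ into the sets $\eta\le\omega<2\eta$, with $\eta\le\lambda$ dyadic, we get
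$$\|W\|_{1/(1-\theta)}\le C\lambda^{\theta-1/6}\sum_\eta\min(1,\xi/\eta)\,\eta^{1/2-2\theta}\le C\xi^\theta(\mu^3/\lambda)^{1/6-\theta}.$$
By (11), $\|g_j\|_{1/\theta}\le Cm^\theta\xi^{-r(1-\theta)}$. Denote by $T_{j0}$ and $T_{j1}$ the contributions of $U$ and $W$ to the $j$th term of (12). Hölder's inequality yields
$$T_{jk}\le Cm^\theta\,\xi^{p-r+(1+r)\theta}\,(\mu^3/\lambda)^{k(1/6-\theta)}.\tag{15}$$

If $r>p+1/3$, use $\mu^3/\lambda\le\xi^2$ and take $\theta$ small. Then $\sum_jT_{jk}\le Cm^\theta$.

If $p=0$, we may assume that $r=1/5$. The right side of (15) is then $Cm^\theta R_j^{\theta-1/6}$, where $R_j=\xi^{6/5}(\lambda/\mu^3)^k$. Taking for each $j$ the better of $\theta=1/6\pm1/24$, we find
$$T_{jk}\le Cm^{1/8}\min(R_j,1/R_j)^{1/24}.\tag{16}$$
In each of the ranges $\xi\le\lambda$ and $\xi>\lambda$, the $R_j$ form a geometric progression with a fixed ratio different from 1. Hence $\sum_jT_{jk}\le Cm^{1/8}$. In both cases Lemma 2(a) applies.

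*Step 4: (14) is necessary.* Now let $\xi$ be any number in $[\lambda^{1/2},\lambda]$, and put $u=\xi^2/\lambda\ge1$ and $Z=[\lambda-u/4,\lambda-u/8]$. Let $\chi$ be a fixed smooth nonnegative bump, rescaled so that its support is $Z$. On $Z$ we have $Q\asymp\omega^2\asymp\xi^2$, and the $i$th derivatives of $\chi$ and $Q/\xi^2$ are $O(u^{-i})$. Furthermore,
$$\int\chi h'^2\asymp\int\chi Qh^2\asymp u\xi.\tag{17}$$
Indeed, the sum of these integrals is of order $u\xi$ by (3), and their difference is $\frac12\int\chi''h^2=O(1/(u\xi))$.

Put $v=\xi^{-1/2}\chi h'$ for even $p$, and $v=\xi^{1/2}\chi h$ for odd $p$. By (1) and $h''=-Qh$, we have $|v|\le C\chi$, $|v^{(i)}|\le C_i\xi^i$ and, on $Z$,
$$v^{(p)}=\pm\xi^{p-1/2}wh'+O(\xi^{p-1}),\qquad w=\chi\,(Q/\xi^2)^{\lfloor p/2\rfloor}.$$

According to Szegö [14, Theorem 8.91.3], $\max|h|\asymp\lambda^{-1/6}$. By (1), the maximum is attained within $C\lambda^{-1/3}$ of $\lambda$. Again by (1), around that point there is an interval of length $c\lambda^{-1/3}$ on which $|h|\asymp\lambda^{-1/6}$ and $|h'|\le C\lambda^{1/6}$. For $x$ in this interval and $y\in Z$ we have $x-y\asymp u$. By (4),
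$$2S_N(wh')(x)=h(x)\int\frac{w(y)h'(y)^2}{x-y}\,dy+\frac12\int w(y)\Big[h(x)-\frac{h'(x)}{x-y}\Big](h^2)'(y)\,dy.$$
The first term has modulus of order $\lambda^{-1/6}\xi$, by (17). After an integration by parts, the second is $O(\lambda^{1/6}/\xi)$, which is of smaller order. Finally, $\int_Z|K(x,y)|\,dy\le C\lambda^{-1/6}\xi^{1/2}$ by (8), so the remainder in $v^{(p)}$ is negligible. Thus
$$|S_Nv^{(p)}|\ge c\lambda^{-1/6}\xi^{p+1/2}\quad\text{on an interval of length }c\lambda^{-1/3}.\tag{18}$$

The functions $C\xi^{-r}\chi$ and $\xi^{-r}(C\chi+v)$ are nonnegative and bounded in $\Lambda_r$, and their difference is $\xi^{-r}v$. One of them, which we call $\psi_N$, therefore satisfies
$$\|\psi_N\|_1\le C\xi^{2-r}/\lambda,\qquad\|S_N\psi_N^{(p)}\|_\infty\ge c\lambda^{-1/6}\xi^{p+1/2-r}.\tag{19}$$

If $p=0$ and $r<1/5$, take $\xi=\lambda^t$ with $t$ slightly less than $1/(2-r)$. The mass tends to zero. The lower bound tends to infinity, because $(1/2-r)/(2-r)>1/6$. If $p\ge1$ and $r\le p+1/3$, take $\xi=\lambda$. The mass tends to zero since $r>1$, and the lower bound is $c\lambda^{p+1/3-r}$. Lemma 2(b) and Step 1 complete the proof. ∎

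Theorem 5 of [8] provides rates, which Theorem 1 does not. However, it concerns finite intervals, and requires a moment and $(x-d/dx)^sf\in L_2$ for an integer $s>p$. It covers, e.g., no derivative of the Cauchy density, whereas Theorem 1 covers all of them.

The number $1/3$ in (14) might be guessed from the critical summability index $1/6$ in [15], since $N$ terms resolve frequencies of order $N^{1/2}$. The number $1/5$ reflects the finite mass as well. Note that the critical value is included for the density and excluded for its derivatives.

*Remark 1.* The density constructed in Step 4 depends on the sequence $N(n)$, and its error is shown to be large along a subsequence. A single density serves for all sequences which take every large integer value. Nothing is claimed about a number of terms chosen from the data.

## IV. Integrated Errors

In this section $p=0$ and $1\le q<\infty$. Define
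$$r_q=\begin{cases}(4-3q)/(2-q),&1\le q<4/3,\\ 0,&4/3\le q\le4,\\ (q-4)/(5q-2),&4<q<\infty.\end{cases}$$

**Theorem 2.** *Let $r>0$. Then $E\|\hat f_0-f\|_q\to0$ for every $f\in F_r$ if and only if $r\ge r_q$, $N\to\infty$ and*
$$N=O(n)\ \text{ if }q=1,\qquad N=o(n^2)\ \text{ if }q>1.\tag{20}$$
*If $r<r_q$ and $N\to\infty$, then $\limsup E\|\hat f_0-f\|_q=\infty$ for some $f\in F_r$.*

*Proof.* By (5), outside $A$ we have $|S_Ng(x)|\le Ce^{-cx^2}\|g\|_1$ and $|\Delta(x)|\le Ce^{-cx^2}$. So upper bounds need only be proved on $A$. Put
$$(\sigma,\tau)=\Big(\frac32,\ \frac32-\frac1q\Big)\ \text{ for }q<\frac43,\qquad(\sigma,\tau)=\Big(\frac12,\ \frac16+\frac1{3q}\Big)\ \text{ for }q>4.$$
In both cases $\|\omega^{-\sigma}\|_{L_q(A)}\le C\lambda^{-\tau}$ and $\sigma-r_q=(2-r_q)\tau$.

*Step 1: the bias for $q>1$.* First let $q\notin[4/3,4]$ and $r=r_q$, and let $g$ be admissible. We insert (9) in (12).

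The range $y\notin A$ contributes at most $C\sum_j\|g_j\|_\infty\le Cm^\alpha$ to the $L_q(A)$ norm, by (5). So does the middle term of (9), since $\|\gamma\|_{L_q(A)}\le C$.

The integral of $V$ in either variable is at most
$$C+C\sup_{\eta\ge1}\min(1,\xi/\eta)\log(\xi\eta)\le C\log2\xi.$$
By Schur's test and (11), $V$ contributes at most $Cm^{1/q}\sum_j\xi^{-r(1-1/q)}\log2\xi\le Cm^{1/q}$.

For the last term of (9) we use (7). For $0<\theta<1$, the set $\{y\in A:\eta\le\omega(y)<2\eta\}$ contributes at most
$$C\lambda^{1-\tau}\eta^{\sigma-2}\sum_j\min(1,\xi/\eta)\,m^\theta\,(\xi^{-r}\eta^2/\lambda)^{1-\theta}\le Cm^\theta(\lambda/\eta^{2-r})^{\theta-\tau}.$$
Choose for each dyadic $\eta$ the better of $\theta=\tau\pm1/12$. The sum over $\eta$ is then at most $Cm^{1/12}$, and Lemma 2(a) applies.

Now let $4/3\le q\le4$ and $r>0$. We have just proved convergence for exponents slightly below $4/3$ and slightly above 4. Convergence in $L_q$ follows by Hölder's inequality.

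*Step 2: the bias for $q=r=1$.* Here the bound for $V$ is not summable, and more cancellation is needed. Let $g$ be admissible and $b=\phi_\lambda*g$. Then $\|g-b\|_2^2\le Cm/\lambda$. As $S_N$ is an orthogonal projection, $\|S_N(g-b)\|_{L_1(A)}\le Cm^{1/2}$. It remains to treat $b$, for which
$$\|b\|_1\le Cm,\qquad\|b\|_\infty\le Cm^{1/2},\qquad\|b'\|_a\le C(m\lambda)^{1/a}\quad(1\le a\le\infty).$$
Put $\beta(x,y)=(b(y)-b(x))/(y-x)$ and
$$\Gamma w(x)=\int\beta(x,y)w'(y)\,dy=\text{p.v.}\int\Big[\frac{b(y)-b(x)}{(y-x)^2}-\frac{b'(y)}{y-x}\Big]w(y)\,dy.$$
Calderón's commutator theorem [3] for the first kernel, and M. Riesz's theorem for the second, give
$$\|\Gamma w\|_s\le C\|b'\|_a\|w\|_t,\qquad1/s=1/a+1/t,\quad1<s,a,t<\infty.\tag{21}$$

On the three intervals where $\ell>\lambda^{-1/3}$, let $J$ be the primitive of $h$ which vanishes at $-\infty$, $0$ and $\infty$, respectively. Extend $J$ linearly across the two gaps. By (2), $|J|\le C\omega^{-3/2}$, and $J$ is exponentially small outside $A$. Hence $\|J\|_{5/4}\le C\lambda^{-7/10}$. The function $\nu=h-J'$ is supported in the gaps, and $\|\nu\|_1\le C\lambda^{-1/2}$. By (4),
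$$2S_Nb=b\Big(2\int K(\cdot,y)\,dy-h\int h\Big)-h\,\Gamma h+h'\,\Gamma J+h'\int\beta(\cdot,y)\nu(y)\,dy+h\int hb.$$

We bound the five terms in $L_1(A)$. The first is $O(m)$, by Lemma 1, (1) and (2). Since $\|h\|_3\le C\lambda^{-1/6}$ and $\|h'\|_{10}\le C\lambda^{3/5}$, (21) gives
$$\|h\,\Gamma h\|_1\le C\|h\|_3^2\|b'\|_3\le Cm^{1/3},\qquad\|h'\,\Gamma J\|_1\le C\|h'\|_{10}\|b'\|_{10}\|J\|_{5/4}\le Cm^{1/10}.$$
For $y$ in the gaps, $|h'(x)|\le C\lambda^{1/4}(1+|x-y|)^{1/4}$ and $|\beta|\le C\min(1,m^{1/2}/|x-y|)$. Thus $\int_A|h'(x)\beta(x,y)|\,dx\le C\lambda^{1/2}m^{1/4}$, and the fourth term is $O(m^{1/4})$. For the fifth, $\|h\|_1\le C\lambda^{1/2}$ and
$$\Big|\int hb\Big|\le\|J\|_{5/4}\|b'\|_5+\|\nu\|_1\|b\|_\infty\le C\lambda^{-1/2}m^{1/5}.$$
Altogether $\|S_Ng\|_1\le Cm^{1/10}$, and Lemma 2(a) applies.

*Step 3: the bias for $r<r_q$.* We keep the notation of Step 4 of the preceding proof. For $q>4$, (18) shows that $\|S_Nv\|_q\ge c\lambda^{-\tau}\xi^\sigma$.

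For $q<4/3$, take instead $v=\xi^{1/2}\chi h$. Let $\chi_0$ be the same bump rescaled to $[\lambda/4,\lambda/2]$. As in (17), $\int\chi_0h^2\asymp1$. By (4),
$$\int\chi_0h\,S_N(\chi h)=\frac12\int\chi_0h^2\int\chi h^2+\frac14\iint\frac{\chi_0(x)\chi(y)}{x-y}(\partial_y-\partial_x)\big[h(x)^2h(y)^2\big]\,dx\,dy.$$
The first term is of order $u/\xi$. An integration by parts shows that the second is smaller by a factor $O(1/(u\lambda))$. The norm of $\chi_0h$ in the dual of $L_q$ is $O(\lambda^{1/2-1/q})$, so again $\|S_Nv\|_q\ge c\lambda^{-\tau}\xi^\sigma$.

As in (19), we obtain $\psi_N$ of mass $O(\xi^{2-r}/\lambda)$ with $\|S_N\psi_N\|_q\ge c\lambda^{-\tau}\xi^{\sigma-r}$. For $r<r_q$ we have $(\sigma-r)/(2-r)>\tau$. Take $\xi=\lambda^t$ with $t$ slightly less than $1/(2-r)$, and apply Lemma 2(b).

*Step 4: under (20), $E\|\Delta\|_q\to0$.* Let $s(x)=n^{-1}EK(x,X_1)^2$. Since $f$ is bounded, both $\sup s$ and $\int s$ are $O(\lambda/n)$. For $q\ge2$, Rosenthal's inequality (see [4]) and (5) give
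$$E|\Delta(x)|^q\le Cs(x)\big[(\lambda/n)^{q-2}+(\lambda/n)^{q/2-1}\big],$$
and it remains to integrate.

For $1<q<2$, use (5), (8) and (7) with $\sigma=1$ to write $K=K_1+K_2$, where
$$|K_1|\le C\min(\lambda,|x-y|^{-1}),\qquad|K_2|\le C(\ell(x)\ell(y))^{-1/2}.\tag{22}$$
Split $\Delta=\Delta_1+\Delta_2$ accordingly. For independent centered variables, $E|\sum Y_i|^q\le C\sum E|Y_i|^q$, whence $E\|\Delta_1\|_q^q\le C(\lambda/n)^{q-1}$. As $E\ell(X_1)^{-1}\le C\log\lambda$, the variance bound gives
$$E\int_A|\Delta_2|^q\le C(n^{-1}\log\lambda)^{q/2}\lambda^{1-q/2}\to0.$$

For $q=1$, fix $a$ and split $K(x,y)$ according to whether $|y|>a$. By the Schwarz inequality, the part $|y|>a$ contributes at most $C(\lambda^2P\{|X_1|>a\}/n)^{1/2}$. As $\lambda^2=O(n)$, this is uniformly small for large $a$. The other part contributes $O(\lambda^{3/4}n^{-1/2})$ on $|x|\le\lambda^{1/2}$. By (22), it contributes $O(n^{-1/2}\log\lambda)$ on the rest of $A$. Both quantities tend to zero.

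*Step 5: (20) is necessary.* Assume consistency for all $f\in F_r$. As before, $N\to\infty$. Let $I\subset[-\lambda/2,\lambda/2]$ be an interval and $I^*$ its 1-neighbourhood. Let $\delta\le\lambda^{-1/2}$ satisfy $n\delta f\le1/8$ on $I^*$. By (3) and (6),
$$\int_{|t|\le\delta}|K(y+t,y)|\,dt\ge c\log(1+\lambda\delta),\qquad y\in I.$$
Given $X_i\in I$, with probability at least $1/2$ no other observation lies within $2\delta$ of it. The $\delta$-neighbourhoods of such isolated observations are disjoint. Also, by symmetrization, $2E|\sum Y_i|\ge E\max|Y_i|$ for independent centered variables. Consequently,
$$2E\int_{I^*}|\Delta|+\frac1n\int_{I^*}|S_Nf|\ge\frac1nE\int_{I^*}\max_i|K(x,X_i)|\,dx\ge cP\{X_1\in I\}\log(1+\lambda\delta).\tag{23}$$
The left side tends to zero if $I$ is fixed, and for any choice of intervals if $q=1$.

Take a smooth $f$ which is positive on $I=[0,1]$, and $\delta=\min(\lambda^{-1/2},c/n)$. Then (23) forces $\lambda/n\to0$, i.e., $N=o(n^2)$.

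Finally, let $q=1$ and suppose that $\lambda^2/n$ is unbounded. Put $\delta=\min(\lambda^{-1/2},\lambda/n)$. Choose a subsequence along which $\lambda_{k+1}\ge4\lambda_k$ and $\log(1+\lambda_k\delta_k)\ge4^k$. For a smooth density $\psi$ supported in $[1/4,1/2]$, set
$$f(x)=\sum_{k\ge1}2^{-k}\lambda_k^{-1}\psi(x/\lambda_k).$$
This density belongs to every $F_r$. For large $k$, (23) applies with $I=[\lambda_k/4,\lambda_k/2]$, and its right side is at least $c2^k$. This is a contradiction. ∎

For $4/3<q<4$, the convergence of the bias is contained in the theorem of Askey and Wainger [1]. The exponent $r_q$ rises from zero on both sides of their range, to 1 at $q=1$ and to $1/5$ as $q\to\infty$.

*Remark 2.* By (6), the estimate resembles a kernel estimate with bandwidth of order $N^{-1/2}$. The usual bandwidth condition [7] would thus read $N=o(n^2)$. This is the right condition for $1<q<\infty$. For $q=1$ it is insufficient, even for infinitely differentiable densities.

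## V. Multidimensional Generalization

Let the observations take values in $R^d$, let $p$ be a multi-index of length $|p|$, and let $f^{(p)}$ be the corresponding partial derivative. In the definition of the estimate, $h_k(x)=\prod_ih_{k_i}(x_i)$, the index $k$ runs over $\{0,\dots,N\}^d$, and the sign is $(-1)^{|p|}$. The class $F_r$ is defined by means of all partial derivatives.

**Theorem 3.** *Let $r>|p|$. Then $E\|\hat f_p-f^{(p)}\|_\infty\to0$ for every $f\in F_r$ if and only if*
$$N\to\infty,\qquad N^{|p|+d/2}\log n/n\to0,\tag{24}$$
*and*
$$r\ge(d+6|p|)/5\qquad\text{or}\qquad r>|p|+d/3.\tag{25}$$
*The convergence is then also almost complete. If (24) holds and (25) fails, there is $f\in F_r$ for which the upper limit of the uniform error is almost surely positive. Unless $r=|p|+d/3$, it can be made infinite.*

*Proof.* We follow the four steps in the proof of Theorem 1. The kernel is now a product of one-dimensional kernels. The three bounds of Step 1 hold with the exponents $|p|+d$, $|p|+d+1$ and $2|p|+d$, and the grid in $A^d$ has $O(\lambda^C)$ points.

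In Step 2 there are about $(\lambda/2)^d$ points $z\in[0,1]^d$. We choose $\psi$ with $\int\psi=0$ and $\int\psi^{(p)}(s)\prod_is_i^{-1}\sin s_i\,ds\ne0$. The divergence is at most $C\lambda^{-d}\exp(Cn\varepsilon^2\lambda^{-2|p|-d})$. Thus (24) is necessary, and it makes $\|\Delta\|_\infty\to0$ almost completely and in the mean.

For the bias, replace $\phi$ by its $d$-fold tensor product. Then (11) holds with $m\xi^d$ in place of $m\xi$, and (12) holds with $\xi^{|p|}\prod_iM_\xi(x_i,y_i)$. Lemma 2 and its proof remain valid with supports in $[\lambda/2,\lambda]^d$.

Bound each factor $M_\xi$ by $C(U+W)$ and expand the product. In place of (15), a term with $k$ factors $W$, $0\le k\le d$, contributes at most
$$Cm^\theta\,\xi^{|p|-r+(d+r)\theta}\,(\mu^3/\lambda)^{k(1/6-\theta)}.$$
If $r>|p|+d/3$, the sum over $j$ is $O(m^\theta)$ for small $\theta$, as before. Otherwise we may assume that $r=(d+6|p|)/5$, and then (16) holds with
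$$R_j=\xi^{d+r}(\lambda/\mu^3)^k.$$
In each of the two ranges of $\xi$, this is a geometric progression with a fixed ratio different from 1, except when $3k=d+r$ and $\xi\le\lambda$. In that case $R_j=\lambda^k\ge\xi$. So the sum over $j$ is always $O(m^{1/8})$, and (25) is sufficient.

For necessity, take the product of the functions $v$ of Step 4 which correspond to $p_1,\dots,p_d$. Its modulus is at most $C\prod_i\chi(x_i)$. By (18), the estimates (19) become
$$\|\psi_N\|_1\le C\xi^{2d-r}\lambda^{-d},\qquad\|S_N\psi_N^{(p)}\|_\infty\ge c\lambda^{-d/6}\xi^{|p|+d/2-r}.$$
Suppose that (25) fails. If $r\le d$, take $\xi=\lambda^t$ with $t$ slightly less than $d/(2d-r)$. The mass tends to zero, and the lower bound tends to infinity because $5r<d+6|p|$. If $r>d$, take $\xi=\lambda$. The mass tends to zero, and the lower bound is $c\lambda^{|p|+d/3-r}$. Lemma 2(b) completes the proof. ∎

For $p=0$, condition (25) is $r\ge d/5$. Hence, whatever the sequence $N(n)$, the estimate fails to be uniformly consistent for some Lipschitz density when $d\ge6$. When $d\ge11$, it fails for some density with bounded continuous derivatives up to the second order.

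## References

[1] Askey, R., and Wainger, S. (1965). Mean convergence of expansions in Laguerre and Hermite series. *Amer. J. Math.* **87** 695–708.

[2] Bleuez, J., and Bosq, D. (1976). Conditions nécessaires et suffisantes de convergence de l'estimateur de la densité par la méthode des fonctions orthogonales. *C. R. Acad. Sci. Paris* **282** 1023–1026.

[3] Calderón, A. P. (1965). Commutators of singular integral operators. *Proc. Nat. Acad. Sci. U.S.A.* **53** 1092–1099.

[4] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press, Oxford.

[5] Comte, F., Duval, C., and Sacko, O. (2020). Optimal adaptive estimation on $\mathbb R$ or $\mathbb R^+$ of the derivatives of a density. *Math. Methods Statist.* **29** 1–31.

[6] Comte, F., and Lacour, C. (2023). Noncompact estimation of the conditional density from direct or noisy data. *Ann. Inst. H. Poincaré Probab. Statist.* **59** 1463–1507.

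[7] Devroye, L., and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

[8] Greblicki, W., and Pawlak, M. (1984). Hermite series estimates of a probability density and its derivatives. *J. Multivariate Anal.* **15** 174–182.

[9] Muckenhoupt, B. (1970). Mean convergence of Hermite and Laguerre series. II. *Trans. Amer. Math. Soc.* **147** 433–460.

[10] Musil, V., and Spektor, S. (2024). Increasingly global convergence of Hermite series. arXiv:2405.15917.

[11] Pollard, H. (1948). The mean convergence of orthogonal series. II. *Trans. Amer. Math. Soc.* **63** 355–367.

[12] Schwartz, S. C. (1967). Estimation of probability density by an orthogonal series. *Ann. Math. Statist.* **38** 1261–1265.

[13] Solodky, S. G., and Volynets, Y. A. (2026). Diagonal recovery from noisy Fourier–Hermite coefficients: exact orders of the error. arXiv:2610.15610.

[14] Szegö, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, R. I.

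[15] Thangavelu, S. (1989). Summability of Hermite expansions. I. *Trans. Amer. Math. Soc.* **314** 119–142.

[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[17] Walter, G. G. (1977). Properties of Hermite series estimation of probability density. *Ann. Statist.* **5** 1258–1264.
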